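# Hardness of adaptive seeding for same-seed profit in social networks

Claude

*Autonomous unpublished manuscript*

**Abstract** In profit maximization, revenue comes from pairs of users activated by an independent cascade. The adaptive sandwich policy of Gao et al. uses a lower bound that counts a pair only when one seed reaches both users. This same-seed profit is a coverage function in every realization, and it was claimed to be adaptive submodular. We show that it is not, and ask how well it can be maximized under full-adoption feedback. For every ε > 0, its adaptive optimum is NP-hard to approximate within $n^{1-\varepsilon}$ on directed networks with $n$ nodes. The exponent is tight, since uniformly random seeds give an $n$-approximation. We also show that an efficient policy whose total profit approximates the same-seed optimum would approximate the value of densest $k$-subgraph. Finally, we prove that greedy with exact marginal gains keeps the ratio $1-1/e$ against a weaker adaptive benchmark, the profit of pairs activated in the same round.

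**Keywords** Adaptive seeding · Profit maximization · Sandwich policy · Hardness of approximation · Social networks

## 1 Introduction

Many products earn money when their users interact. Gao, Gu, Yu, Du and Wu [8] model this by giving each pair of users a profit, which is collected when both are active. Seeds are selected one at a time, and each cascade is observed before the next selection. Since the total profit $f$ is not adaptive submodular, they place it between two bounds, $L\le f\le U$, and run a greedy policy on each of the three functions.

The lower bound $L$ counts the pairs reachable from a common seed. This appears to remove all complementarity between seeds: each seed covers a set of pairs, and $L$ is the weight of the union. Theorem 6 of [8] states that $L$ is adaptive submodular. Theorem 7 of [8] concludes that the sandwich policy earns a $1-1/e$ fraction of the adaptive optimum of $L$, up to estimation error.

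However, one seed can still help another by revealing where a live path lies. We ask how much this information changes the problem. The answer is that the best worst-case ratio for $L$ becomes almost linear in the size of the network.

Our contributions are the following.

- We disprove the two statements above. With two seeds, the sandwich policy can earn an $O(1/n)$ fraction of its stated guarantee (Theorem 1).
- Our main result is that the adaptive optimum of $L$ is NP-hard to approximate within $n^{1-\varepsilon}$. This holds on acyclic networks of logarithmic depth with profits in $\{0,1\}$. Unless NP ⊆ BPP, no efficient policy achieves this ratio, even with any constant multiple of the budget (Theorem 2).
- The sandwich guarantee cannot be restored by changing the algorithm. Under the randomized Almost-Exponential Time Hypothesis, no efficient policy always has total profit within $2^{(\log n)^{1-\varepsilon}}$ of the adaptive optimum of $L$ (Theorem 3).
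- Random seeding with budget $k$ has ratio $n/k$ for $L$. Greedy with exact marginal gains earns a $1-1/e$ fraction of the best adaptive same-round profit, which gives a valid sandwich guarantee (Theorem 4).

Section 2 reviews related work, and Sect. 3 gives the definitions and counterexamples. The hardness results are proved in Sects. 4 and 5, and the positive results in Sect. 6.

## 2 Related work

Kempe et al. [10] study influence maximization in the independent cascade (IC) model. Lu et al. [11] introduce the sandwich strategy. Wang et al. [15] apply it to pairwise activity and use the same-seed lower bound for non-adaptive seeding, where it is submodular. Our counterexamples do not affect their results.

Golovin and Krause [9] introduce adaptive submodularity and prove it for weighted influence spread under full-adoption feedback. This covers $U$, so the part of the guarantee in [8] that uses $U$ remains valid. Fujii and Sakaue [7] analyze greedy when adaptive submodularity holds approximately. Adaptive and non-adaptive seeding for influence spread are compared in [1,2].

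The closest hardness result we know is also in [9]. It shows that adaptive maximization of a pointwise linear function is hard within an almost linear factor unless the polynomial hierarchy collapses. That result is free to choose the objective and a correlated prior. Our result concerns one specific objective, uses only independent edges, and is an NP-hardness result.

Our reduction starts from Feige's set cover gap [4,5] and amplifies it through the search for a long path in a nearly critical branching process. Query costs of related searches are studied by Pemantle [13] and Ferber et al. [6]. Comparing an exploration under two nearby edge probabilities is a known method in percolation; see Dewan and Muirhead [3]. Section 5 uses the large fluctuations of critical cascades, as do Sadeh et al. [14], together with a hardness theorem of Manurangsi [12].

## 3 Adaptive same-seed profit maximization problem

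### 3.1 Preliminaries

Let $G=(V,E)$ be a directed network with $n$ nodes. Each edge is live independently with a given probability, and a realization $\phi$ records which edges are live. Let $I(S,\phi)$ be the set of nodes reachable from $S$ through live edges, including $S$. Each unordered pair has a profit $c(u,v)\ge0$. As in [8], the two nodes need not be adjacent. Write $P(A)$ for the set of pairs inside $A$, and extend $c$ additively to sets of pairs.

**Definition 1** The total profit and its two bounds [8] are
$$f(S,\phi)=c\big(P(I(S,\phi))\big),\qquad L(S,\phi)=c\Big(\bigcup_{x\in S}P(I(x,\phi))\Big),$$
$$U(S,\phi)=\frac12\sum_{v\in I(S,\phi)}\ \sum_{u\ne v}c(u,v).$$
We call $L$ the *same-seed profit*.

**Definition 2** Under *full-adoption feedback*, selecting $x$ reveals the state of every edge whose tail lies in $I(x,\phi)$. A *policy* selects each seed using the observations $\psi$ made so far. It is *efficient* if a randomized algorithm makes each selection in time polynomial in the instance size.

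We write $L_{avg}(\pi)$, $f_{avg}(\pi)$ and $U_{avg}(\pi)$ for the expected final values of a policy $\pi$. The conditional expected increase of $L$ from selecting $v$ is $\Delta_L(v\mid\psi)$. Adaptive submodularity requires that this quantity never increase as $\psi$ is extended.

**Definition 3** Given a budget $k\le n$, the *adaptive same-seed profit maximization problem* asks for a policy with at most $k$ seeds that maximizes $L_{avg}$. Its optimum is $\mathrm{OPT}_L(k)$. We define $\mathrm{OPT}_f(k)$ in the same way.

### 3.2 Counterexamples

The sandwich policy is the best, measured by $f_{avg}$, of the greedy policies $\pi_U,\pi_L,\pi_f$ for the three functions.

**Theorem 1** *$L$ is not adaptive submodular. Moreover, for every $m\ge2$ there is a network with $2m+12$ nodes on which $\mathrm{OPT}_L(2)\ge1-1/e$, while each of $\pi_U,\pi_L,\pi_f$ has total profit at most $4/m$ with two seeds.*

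*Proof* Take nodes $s,y$ and $x_i,v_i$ for $1\le i\le m$. The edges $s\to x_i$ and $v_i\to x_i$ have probability 1, and $x_i\to y$ has probability $1/m$. Set $c(v_i,y)=1$.

Initially $\Delta_L(v_i\mid\emptyset)=1/m$. If selecting $s$ reveals that $x_i\to y$ is live, the gain of $v_i$ becomes 1. Thus $L$ is not adaptive submodular. Selecting $s$ and then such a $v_i$ earns $1-(1-1/m)^m\ge1-1/e$ in expectation.

For $j=1,2$, add a separate edge $a_j\to b_j$ of probability 1 with $c(a_j,b_j)=2/m$. Also add isolated nodes $g_j,g_j',g_j''$ with $c(g_j,g_j')=c(g_j,g_j'')=m$. All other profits are zero.

For $U$, each $g_j$ has gain $m$ and every other node has gain at most $m/2$. So $\pi_U$ selects $g_1,g_2$ and has total profit zero. For $L$ and $f$, an unselected $a_j$ has gain $2/m$ in either round, and every other node has gain at most $1/m$. So $\pi_L$ and $\pi_f$ select $a_1,a_2$ and earn $4/m$. The lazy evaluation in [8] makes the same choices. □

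The proof of Theorem 6 in [8] couples two realizations and needs the new seed to have the same state in both. This can fail when the seed reaches an edge that only one of the two histories has observed, such as $x_i\to y$ above.

## 4 Hardness of maximizing the lower bound

We build a network in which profit requires finding a long live path to a fixed node. A policy can trace such a path backwards, but inspecting all ways to extend it requires a set cover. With small covers, the search succeeds with constant probability. Without them, the policy must either inspect few branching points or overlook a fraction of the branches. We show that it then almost always fails.

### 4.1 Construction

We use the following known result.

**Lemma 1** (Feige [4]; Feige, Lovász and Tetali [5]) *For every integer $C\ge1$ there is $\delta\in(0,1/2)$ for which the following is NP-hard. Given a family $\mathcal F$ of subsets of $[d]$ and an integer $\kappa$, distinguish between two cases:*

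- *YES: some $\kappa$ members cover $[d]$.*
- *NO: any collection of at most $C\kappa$ members covers at most $(1-\delta)d$ elements.*

In [5], the fraction covered by $x\le C\kappa$ sets in the NO case is at most $1-(1-1/\kappa)^x+\varepsilon'$, for any fixed $\varepsilon'>0$. We may assume $\kappa\ge2$, so $\delta=\varepsilon'=4^{-C}/2$ gives the form above.

We may also assume that every element lies in some member. Replacing each element by equally many copies, we ensure that $\kappa\le|\mathcal F|\le d^{1/4}$ and that $d$ exceeds any given constant.

Fix integers $\ell\ge5$ and $b\ge1$. Put $C=10^4b\ell^3$ and take $\delta$ from Lemma 1. Fix $\beta\le\delta/(2000\ell^3)$ with $1/\beta$ a positive integer, and put
$$\eta=\frac{\beta}{2\ell},\qquad \lambda=1+\eta,\qquad \sigma=1+\beta,\qquad p=\frac{\lambda}{d}.$$
Let $T$ be the least integer with $\sigma^T\ge d^{\ell-2}$. The budget is $k=4\kappa T/\eta+1$. Throughout this section, $d$ is large in terms of the fixed constants. Since $\lambda^\ell\le\sigma$, we have
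$$\sigma^T\le2d^{\ell-2},\qquad \lambda^T\le d,\qquad T\le\frac{2\ell\ln d}{\beta},\qquad k=O(d^{1/4}\log d).\tag{1}$$

The network has three kinds of nodes.

- A *hub* is a pair $h=(t,a)$ with level $t=\operatorname{lev}(h)\in\{0,\dots,T\}$ and label $a\in[d]^\ell$. If $t<T$ and $j\in[d]$, its $j$th child is $h^j=(t+1,(a_2,\dots,a_\ell,j))$.
- For each hub $h$ below level $T$ and each $j\in[d]$, there is a *port* $x_{h,j}$. The edge $h^j\to x_{h,j}$ has probability 1, and $x_{h,j}\to h$ has probability $p$. Together they form the *link* $(h,j)$, with tail $h^j$ and head $h$.
- For each hub $h$ below level $T$ and each $F\in\mathcal F$, there is a *probe* $q_{h,F}$. It has an edge of probability 1 to $x_{h,j}$ for every $j\in F$.

Fix a hub $y$ of level 0. Hubs of level $T$ are *top hubs*. Set $c(y,v)=1$ for every top hub $v$, and let all other profits be zero. The network is acyclic, its paths have at most $2T$ edges, and $d\le n\le d^{\ell+2}$.

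A hub is *good* if it has a live path to $y$. Top hubs have no incoming edges, so $L(S,\phi)$ is the number of good top hubs in $S$.

Let $N(h,g)$ count the link paths from $h$ to a hub $g$ that is $r\ge1$ levels lower. Read backwards from $g$, such a path is a word in $[d]^r$. The label of $h$ fixes its last $\min\{r,\ell\}$ letters. Hence $N(h,g)\le\max\{1,d^{r-\ell}\}$, and (1) gives
$$N(h,g)(\sigma p)^r\le 2/d.\tag{2}$$

Let $\mathcal C$ be the event that some hub has two distinct live paths to $y$.

**Lemma 2** $\Pr[\mathcal C]\le T^2d^{2-\ell}$.

*Proof* Choose such a hub of lowest level $t$, and read two of its paths backwards from $y$. They agree for $t-r$ links and then split. By minimality they do not meet again below level $t$, so together they use $t+r$ distinct links. Since they end at the same hub, $r>\ell$. There are at most $d^t$ choices for the first path and then $d^{r-\ell}$ for the second. Therefore
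$$\Pr[\mathcal C]\le\sum_{1\le r\le t\le T}d^{t+r-\ell}p^{t+r}\le T^2\lambda^{2T}d^{-\ell}\le T^2d^{2-\ell}.\qquad\square$$

### 4.2 The YES case

**Lemma 3** *In the YES case, $\mathrm{OPT}_L(k)\ge\eta/8$.*

*Proof* To *expand* a hub, select its $\kappa$ probes that correspond to a cover. This reveals all links into the hub. Run a depth-first search from $y$, backwards along live links, expanding each visited hub below the top. On reaching a top hub, select it and stop. The budget permits $4T/\eta$ expansions and this final seed.

First analyze the search on a Galton–Watson tree in which each of $d$ possible children is present independently with probability $p$. With $t$ levels remaining and no budget limit, let $s_t$ be the success probability and $z_t$ the expected number of expansions. Then $s_0=1$, $z_0=0$, and
$$s_t=1-(1-ps_{t-1})^d\ge\frac{\lambda s_{t-1}}{1+\lambda s_{t-1}}.$$
By induction, $s_t\ge\eta/\lambda\ge\eta/2$.

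The $j$th child is searched exactly when it is present and no earlier child leads to success. Thus
$$z_t=1+\sum_{j=1}^dp(1-ps_{t-1})^{j-1}z_{t-1}=1+\frac{s_t}{s_{t-1}}z_{t-1}.$$
It follows that $z_T/s_T=\sum_{t=1}^T1/s_t\le2T/\eta$. By Markov's inequality, more than $4T/\eta$ expansions occur with probability at most $s_T/2$. The search therefore succeeds within budget with probability at least $s_T/2\ge\eta/4$.

In our network, the search is determined by the tree of words that describe live paths to $y$. Consider any possible tree whose words lead to distinct hubs. Obtaining exactly this tree prescribes the states of distinct links, so it has the same probability as in the Galton–Watson model cut at depth $T$. The two laws thus differ in total variation by at most $\Pr[\mathcal C]$. By Lemma 2, this is at most $\eta/8$ for large $d$. □

### 4.3 The NO case

Fix a NO instance and a policy with at most $bk$ seeds. By conditioning on its random choices, we may take the policy to be deterministic.

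Each seed $u$ *belongs* to a hub $h$: it is $h$ itself, a port $x_{h,j}$, or a probe $q_{h,F}$. Put $F_u=\emptyset$, $\{j\}$ or $F$, respectively. Each $F_u$ is contained in a member of $\mathcal F$.

We simulate the policy by exposing links. Let $\Gamma$ be the current set of hubs that have a path of exposed live links to $y$. Initially $\Gamma=\{y\}$. Each link is exposed at most once, and its state is the next unread bit of one of two tapes. All bits are independent and equal 1 with probability $p$. A seed $u$ belonging to $h$ is processed in two steps.

1. **Forward step.** Search from $h$ along live links, exposing every link that leaves a reached hub. Use tape II.
2. **Backward step.** Expose the links $(h,j)$ with $j\in F_u$. Use tape I if $h$ is now in $\Gamma$, and tape II otherwise.

These steps determine the feedback of $u$. Links that are never exposed are sampled independently at the end, so the simulation has the correct law. If the policy selects a good top hub, that hub ends in $\Gamma$.

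Define the potential $M=\sum_{g\in\Gamma}\sigma^{\operatorname{lev}(g)}$.

**Lemma 4**

*(a) A backward step adds to $\Gamma$ only tails of live links that it reads from tape I.*

*(b) Given the past, a forward step enlarges $\Gamma$ with probability at most $2|\Gamma|/d$. It increases $M$ by at most $2TM/d$ in expectation.*

*(c) Outside $\mathcal C$, a forward step adds at most $T$ hubs.*

*Proof* Call a hub $g$ *closed* if every link leaving a hub reachable from $g$ is exposed. Every hub reachable from a closed hub is closed, and every closed good hub lies in $\Gamma$. By construction, between steps the head of every exposed live link is closed.

Suppose a step adds $g$ to $\Gamma$, and take an exposed live path from $g$ to $y$. Its first link was exposed in this step. Otherwise the head of that link was already closed, and $g$ was already in $\Gamma$. In a backward step this head is the closed hub $h$, which is therefore good and in $\Gamma$. This proves (a).

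In a forward step, the same observation shows that $g$ is reachable from $h$. All added hubs thus lie on live paths from $h$ to $y$. Outside $\mathcal C$ there is at most one such path, which proves (c).

For (b), follow a live path from $h$ to $g$, and continue towards $y$ until the next hub $g_0$ of the old set $\Gamma$. None of these links was exposed earlier. An old link before $g$ would have made $g$ closed, and hence a member of $\Gamma$. An old link after $g$ would have had a closed good head, which puts its tail in the old $\Gamma$.

So every added hub lies on a live path of $r\ge1$ previously unexposed links from $h$ to some $g_0\in\Gamma$. A given such path is live with conditional probability $p^r$. Its hubs other than $g_0$ have total weight at most $T\sigma^r\sigma^{\operatorname{lev}(g_0)}$. Summing over paths and over $g_0$, inequality (2) gives both bounds. □

Put
$$\theta=16\ell\beta,\qquad X=\lceil3\ell\theta^{-2}\ln d\rceil,\qquad \mu=\lambda X.$$
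By (1), $T\le171\ell^2\beta X$. The choices of $\beta$ and $C$ then give
$$1+2\ell T\le\frac{\delta X}{4},\qquad \frac{bk}{C\kappa}\le\frac X4,\qquad (1+\theta)\mu\le\Big(1+\frac\delta2\Big)X.\tag{3}$$

Let $\Sigma$ be the sum of the first $Xd$ bits of tape I, so that $\mathbb E\Sigma=\mu$. Let $\mathcal G$ be the event that $\Sigma\le(1+\theta)\mu$ and that at most $Xd$ bits of tape I are read. The next lemma is the only place where we use the absence of small covers.

**Lemma 5** $\Pr[\mathcal G]\ge1-T^2d^{2-\ell}-2d^{-\ell}$.

*Proof* The Chernoff bound gives $\Pr[\Sigma>(1+\theta)\mu]\le e^{-\theta^2\mu/3}\le d^{-\ell}$.

Let $\mathcal B$ be the event that at least $2\ell$ forward steps start with $|\Gamma|\le2X$ and enlarge $\Gamma$. By Lemma 4(b), a union bound over sets of $2\ell$ steps, and $kX=O(d^{1/4}\log^2d)$,
$$\Pr[\mathcal B]\le(4bkX/d)^{2\ell}\le d^{-\ell}.$$

Assume that $\Sigma\le(1+\theta)\mu$ and that neither $\mathcal B$ nor $\mathcal C$ occurs. It suffices to show that bit $Xd+1$ of tape I is never requested.

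As long as at most $Xd$ bits have been read and at most $2\ell$ forward steps have enlarged $\Gamma$, Lemma 4 and (3) give
$$|\Gamma|\le1+2\ell T+\Sigma\le\frac{\delta X}4+\Big(1+\frac\delta2\Big)X\le2X.\tag{4}$$
Suppose bit $Xd+1$ is requested. Since $\mathcal B$ fails, fewer than $2\ell$ forward steps have enlarged $\Gamma$ by then, and (4) still holds.

At that moment, $Xd+1$ distinct links with heads in $\Gamma$ have been assigned to tape I. A hub to which at most $C\kappa$ seeds belong accounts for at most $(1-\delta)d$ of them, by the NO assumption. There are at most $bk/(C\kappa)\le X/4$ other hubs, and each accounts for at most $d$. Hence
$$X<(1-\delta)|\Gamma|+\frac{\delta X}4\le\Big(1-\frac\delta2\Big)X+\frac{\delta X}4+\frac{\delta X}4=X,$$
a contradiction. Lemma 2 completes the proof. □

So few bits carry little information about their bias. We can therefore compare the simulation with one in which tape I is subcritical.

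**Lemma 6** *In the NO case, $\mathrm{OPT}_L(bk)<(\eta/8)\,d^{4-\ell}$.*

*Proof* Let $\mathcal A$ be the event that $\Gamma$ finally contains a top hub. Define a measure $\mathbb Q$ by leaving tape II unchanged and giving the bits of tape I the success probability
$$p'=\frac{pe^{-3\beta}}{1-p+pe^{-3\beta}}.$$
For large $d$, we have $\sigma dp'\le e^{-3\beta/2}/(1-p)\le1-\beta$.

Let $M_*$ be the final value of the nondecreasing potential $M$. Lemma 4(a) and (b) also hold under $\mathbb Q$, since forward steps use only tape II. Reading $(h,j)$ from tape I increases $M$ by at most $p'\sigma^{\operatorname{lev}(h)+1}$ in conditional expectation. This happens at most $d$ times for each hub $h$ of the final set $\Gamma$, and never for other hubs. Consequently
$$\mathbb E_{\mathbb Q}M_*\le1+\Big(\sigma dp'+\frac{2bkT}{d}\Big)\mathbb E_{\mathbb Q}M_*\le1+\Big(1-\frac\beta2\Big)\mathbb E_{\mathbb Q}M_*.$$
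As $M_*$ is bounded, $\mathbb E_{\mathbb Q}M_*\le2/\beta$. On $\mathcal A$ we have $M_*\ge\sigma^T$, so
$$\mathbb Q[\mathcal A]\le(2/\beta)\,d^{2-\ell}.\tag{5}$$

The event $\mathcal A\cap\mathcal G$ is determined by tape II and the first $Xd$ bits of tape I. On this event, the likelihood ratio of those bits under the original measure and under $\mathbb Q$ is
$$e^{3\beta\Sigma}(1-p+pe^{-3\beta})^{Xd}\le\exp\Big(3\beta(\Sigma-\mu)+\tfrac92\beta^2\mu\Big)\le e^{4\beta\theta\mu}\le d.$$
Here we used $1-e^{-x}\ge x-x^2/2$ and $\mu\le4\ell\theta^{-2}\ln d$. With (5) and Lemma 5, this gives
$$\Pr[\mathcal A]\le(2/\beta)d^{3-\ell}+T^2d^{2-\ell}+2d^{-\ell}=O(d^{3-\ell}).$$

The same-seed profit is at most $bk$, and it is zero outside $\mathcal A$. Since $bk=o(d)$, the lemma follows. □

### 4.4 Inapproximability

**Theorem 2** *For every $\varepsilon\in(0,1)$ and every integer $b\ge1$, there is a constant $\alpha>0$ such that it is NP-hard to distinguish*
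$$\mathrm{OPT}_L(k)\ge\alpha\qquad\text{from}\qquad\mathrm{OPT}_L(bk)<\alpha/n^{1-\varepsilon}.$$
*This holds on acyclic networks with paths of length $O_{\varepsilon,b}(\log n)$ and profits in $\{0,1\}$. Unless NP ⊆ BPP, no efficient policy with $bk$ seeds always achieves $L_{avg}\ge\mathrm{OPT}_L(k)/n^{1-\varepsilon}$.*

*Proof* Choose $\ell$ with $(\ell-4)/(\ell+2)\ge1-\varepsilon$, and put $\alpha=\eta/8$. The construction takes polynomial time, and $d^{\ell-4}\ge n^{1-\varepsilon}$. Lemmas 3 and 6 give the gap.

For the last statement, use the gap with $\varepsilon/2$. The assumed policy has value at least $\alpha n^{-1+\varepsilon}$ in the YES case and below $\alpha n^{-1+\varepsilon/2}$ in the NO case. Since $0\le L\le n$ on these networks, polynomially many simulations distinguish the cases with bounded error. □

## 5 Hardness of the sandwich guarantee

The guarantee in [8] compares the *total* profit of a policy with $\mathrm{OPT}_L$. Theorem 2 does not exclude such a guarantee, because total profit is easy to earn in the network above by selecting $y$ and some top hubs. We now give networks on which $\mathrm{OPT}_f$ and $\mathrm{OPT}_L$ agree up to a constant and both encode a densest subgraph.

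For $D\ge3$, an *amplifier* consists of a root in layer 0 and layers $1,\dots,D$ with $w=D^2$ nodes each. Every node below layer $D$ has an edge of probability $1/w$ to every node of the next layer. The nodes of layer $D$ are its *terminals*.

**Lemma 7** *Let $Z$ be the number of terminals reachable from a given node of an amplifier. Then $\mathbb EZ\le1$ and $\mathbb Ee^{Z/(2D)}\le e^{1/D}$. For the root, we also have $\mathbb EZ\ge1/2$ and $\Pr[Z>0]\le4/D$.*

*Proof* The numbers $Z_r$ of nodes reached $r$ layers later are dominated by the generation sizes $Y_r$ of a Galton–Watson process with offspring law $\operatorname{Bin}(w,1/w)$. This process has $\mathbb EY_r=1$ and $\mathbb EY_r^2\le1+r$.

Put $\gamma_r=\ln\mathbb Ee^{Y_r/(2D)}$. Then $\gamma_0=1/(2D)$ and $\gamma_{r+1}\le e^{\gamma_r}-1\le\gamma_r/(1-\gamma_r)$. Hence $\gamma_r\le1/(2D-r)\le1/D$ for $r\le D$.

The probabilities $u_r=\Pr[Y_r>0]$ satisfy $u_{r+1}=1-(1-u_r/w)^w\le u_r-u_r^2/4$. Thus $1/u_{r+1}\ge1/u_r+1/4$, and $u_D\le4/D$.

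Finally, $\mathbb E[Z_{r+1}\mid Z_r]=w(1-(1-1/w)^{Z_r})\ge Z_r-Z_r^2/(2w)$. Summing over $r$ gives $\mathbb EZ_D\ge1-D^2/(2w)=1/2$. □

Let $H$ be a graph with $N$ vertices and at least one edge, and let $2\le\kappa\le N$. Let $\tau\ge1$ be the largest number of edges spanned by $\kappa$ vertices. We may assume that $N$ is large. Put $D=N^6$, $R=N^9$ and $k=\kappa+1$.

Create a *vertex node* $s_u$ for each vertex $u$, and $R$ *cells* for each edge $uv$. A cell consists of two amplifiers, called *partners*, and a *collector* node. Add edges of probability 1 from $s_u$ to the first root, from $s_v$ to the second root, and from the collector to both roots. Each terminal has profit 1 with every terminal of the partner amplifier. All other profits are zero. The network has at most $N^{30}$ nodes.

**Lemma 8** $R\tau/8\le\mathrm{OPT}_L(k)\le\mathrm{OPT}_f(k)\le13R\tau$.

*Proof* Select the vertex nodes of an optimal $\kappa$-set. This activates both roots in $R\tau$ cells. The *value* of such a cell is the product of its two numbers of active terminals. By Lemma 7, these values are independent, have mean at least $1/4$, and are positive with probability at most $16/D^2$ each.

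Now select the collector of a cell of largest value. This earns that value under $L$. For any fixed cell, all the other values vanish with probability at least $1-16R\tau/D^2\ge1/2$. The first inequality follows, and the second holds because $L\le f$.

For the third, let $\mathcal E$ be the event that both of the following hold.

- No node reaches more than $R/N^2$ terminals of any one amplifier.
- For every edge $uv$ and either endpoint $u$, the node $s_u$ reaches at most $3R$ terminals in the cells of $uv$.

By the exponential moment in Lemma 7, an individual condition of the first kind fails with probability at most $e^{1/D-N/2}$. One of the second kind fails with probability at most $e^{R/D-3R/(2D)}=e^{-N^3/2}$. So $\mathcal E$ fails with probability at most $N^{O(1)}e^{-N/2}$.

Consider any policy, without repeated seeds, and condition on its history before it selects a seed $z$. New terminals are reached through inactive nodes, whose outgoing edges are unobserved. So each amplifier accessible from $z$ gains at most one terminal in expectation, independently of the others. Only a collector has access to both amplifiers of a cell. The expected gain in $f$ is therefore at most $1+A_z$, where $A_z$ counts the already active terminals in the partners of the amplifiers accessible from $z$.

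On $\mathcal E$, a seed that is not a vertex node has $A_z\le2kR/N^2$. If $z=s_v$, each earlier seed $s_u$ with $uv\in E(H)$ contributes at most $3R$ to $A_z$. Each earlier seed that is not a vertex node contributes at most $R/N^2$. By averaging, $\kappa+1$ vertices span at most $\tau(\kappa+1)/(\kappa-1)\le3\tau$ edges. Hence, on $\mathcal E$,
$$\sum_z(1+A_z)\le9R\tau+k(1+2kR/N^2)\le12R\tau.$$
The sum is always at most $k(1+n)$, so the complement of $\mathcal E$ contributes $o(1)$ to its expectation. □

The *randomized Almost-Exponential Time Hypothesis* (Almost-ETH) says that for no $\gamma>0$ can a bounded-error algorithm decide 3SAT on $\nu$ variables in time $O(2^{\nu^{1-\gamma}})$.

Under the deterministic form of this hypothesis, Manurangsi [12, Theorem 1] proves the following for every $\varepsilon\in(0,1)$. No polynomial-time algorithm distinguishes $N$-vertex graphs with a $\kappa$-clique from those with $\tau\le2^{-(\log N)^{1-\varepsilon}}\binom\kappa2$. His reduction is deterministic, so the randomized hypothesis gives the same conclusion for randomized algorithms.

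**Theorem 3** *Let $1\le\rho(n)\le n$ be nondecreasing. Suppose an efficient policy with $k$ seeds always achieves $f_{avg}\ge\mathrm{OPT}_L(k)/\rho(n)$. Then the value of densest $\kappa$-subgraph on $N$ vertices can be estimated within a factor $O(\rho(N^{30}))$ in randomized polynomial time. Under randomized Almost-ETH, no such policy exists for $\rho(n)=2^{(\log n)^{1-\varepsilon}}$ with fixed $\varepsilon\in(0,1)$.*

*Proof* By Lemma 8, the value of the policy on the network above lies between $R\tau/(8\rho(N^{30}))$ and $13R\tau$. Since $0\le f\le n^2$, polynomially many simulations estimate it within a factor 2 with high probability. This proves the first statement. The second follows from Manurangsi's theorem with $\varepsilon/2$. □

## 6 Algorithm

We finish with the guarantees that do hold. Suppose a policy selects $s_1,s_2,\dots$, and let
$$B_i=I(s_i,\phi)\setminus I(\{s_1,\dots,s_{i-1}\},\phi)$$
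be the set of nodes first activated in round $i$. The *same-round profit* of the policy is $\sum_ic(P(B_i))$. It depends on the order of the seeds and is at most $L$. Let $\mathrm{OPT}_{\rm round}(k)$ be its largest expectation over adaptive policies.

In this section, $\pi_L$ recomputes all gains $\Delta_L(v\mid\psi)$ exactly in every round. By Theorem 1, old gains are not upper bounds on new ones, so lazy evaluation is not justified. The comparison with a fixed seed set below is the standard greedy argument, as in [1].

**Theorem 4** *A uniformly random set of $k$ seeds has expected same-seed profit at least $(k/n)\,\mathrm{OPT}_L(k)$. The exact greedy policy satisfies*
$$L_{avg}(\pi_L)\ge\Big(1-\frac1e\Big)\max\Big\{\mathrm{OPT}_{\rm round}(k),\ \max_{|S|\le k}\mathbb E\,L(S,\phi),\ \frac kn\,\mathrm{OPT}_L(k)\Big\}.$$

*Proof* We have $\mathrm{OPT}_L(k)\le\mathbb E\,L(V,\phi)$. In each realization, every pair counted by $L(V,\phi)$ is reached by some single node. A random $k$-set contains that node with probability $k/n$. This proves the first statement.

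Fix a history $\psi$ of the greedy policy. Let $L(\psi)$ be its current profit and $g(\psi)=\max_v\Delta_L(v\mid\psi)$. Since $L$ is a coverage function in each realization, every fixed set $S$ satisfies
$$\mathbb E[L(S,\phi)\mid\psi]\le L(\psi)+|S|\,g(\psi).\tag{6}$$

Next, run any policy $\pi$ from the beginning on the same realization. Condition on $\psi$ and on the first $i-1$ rounds of $\pi$, and let $A$ be the set that $\pi$ has activated. No live edge leaves $A$. So $B_i$ is the set reachable from $s_i$ in $G-A$, or is empty if $s_i\in A$.

The policy $\pi$ has observed no edge of $G-A$, so these edges have the same law as they have given $\psi$ alone. The pairs in $B_i$ not counted by $L(\psi)$ therefore have conditional expected profit at most $\Delta_L(s_i\mid\psi)\le g(\psi)$. The sets $B_i$ are disjoint, so
$$\mathbb E\Big[\sum_ic(P(B_i))\Bigm|\psi\Big]\le L(\psi)+k\,g(\psi).\tag{7}$$

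Let $a_i$ be the expected greedy profit after $i$ rounds. Averaging (6) and (7) gives $Z\le a_i+q(a_{i+1}-a_i)$ for each of the choices
$$(Z,q)=(\mathrm{OPT}_{\rm round}(k),k),\qquad\Big(\max_{|S|\le k}\mathbb E\,L(S,\phi),k\Big),\qquad(\mathrm{OPT}_L(k),n).$$
Iterating yields $a_k\ge(1-e^{-k/q})Z\ge(1-1/e)(k/q)Z$. □

Since $f\ge L$, Theorem 7 of [8] becomes valid when $\pi_L$ is the exact greedy policy and the adaptive optimum of $L$ is replaced by the maximum in Theorem 4.

## 7 Conclusion

The same-seed profit is a coverage function in every realization, yet its adaptive optimum is NP-hard to approximate within $n^{1-\varepsilon}$, and random seeding matches the exponent. The difficulty comes from seeds that earn nothing themselves and are selected only for what they reveal. Under randomized Almost-ETH, no efficient policy attains a constant fraction of this optimum even when it is credited with its total profit. The constant ratio of exact greedy survives against the same-round benchmark. We have not determined the best ratio as a joint function of $n$ and $k$.
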